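\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\SOL}{\operatorname{SOL}}
\newcommand{\SDLCP}{\operatorname{SDLCP}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}

\title{A Complexity Dichotomy for the Complementarity Problem of Multiplicative Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
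\maketitle

\begin{abstract}
We ask how hard it is to decide whether a given semidefinite linear complementarity problem for the map $M_A(X)=AXA^T$ has a solution. Fix a rational square matrix $A$, and let $A^{(k)}$ be the direct sum of $k$ copies of $A$. If $A$ is symmetric or $A+A^T$ is semidefinite, then a spectral test decides solvability for $M_{A^{(k)}}$ in \emph{polynomial time}. For every other $A$, the problem is \emph{complete for the existential theory of the reals}, even on feasible instances. In that case, every set defined by finitely many strict integer polynomial inequalities is, up to a Euclidean factor, homeomorphic to a solution set. When $A$ has rank one, the two cases are exactly those in which $M_A$ has, or lacks, the $Q_0$-property, as determined by Sivakumar. We also show that a single nonsymmetric block, adjoined to a diagonal matrix of signs, already makes the problem NP-hard.
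\end{abstract}

\section{Introduction}
Sivakumar \cite{Siv} recently considered the semidefinite linear complementarity problem for $M_A(X)=AXA^T$ with $A=xy^T\neq0$. He proved that feasibility implies solvability exactly when $x$ and $y$ are linearly dependent. Once feasibility is not enough, one would like to know which feasible instances are solvable, and how hard it is to recognize them. For one rank-one block the answer is a scalar condition. We show that the situation changes when the block is repeated along the diagonal. If $x,y$ are independent, then recognizing the solvable instances for $xy^T\oplus\cdots\oplus xy^T$ is as hard as deciding an arbitrary system of real polynomial equations and inequalities. We settle the same question for every rational matrix in place of $xy^T$. The problem can be decided in polynomial time if the block is symmetric or has a semidefinite symmetric part, and it is $\ER$-complete in all other cases.

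\section{Setting, Notation and Preliminaries}
\subsection{The semidefinite linear complementarity problem}
Let $\mathbb{S}^n$ be the space of real symmetric matrices of order $n$, with the semidefinite order $\succeq$. We identify a symmetric matrix with its quadratic form. The symbols $\cR$, $\cN$ and $\dag$ denote range, null space and Moore--Penrose inverse. Unmarked norms are Euclidean or spectral, and $\one$ is the vector of ones.

\begin{definition}
For a linear map $\mathcal{L}$ on $\mathbb{S}^n$ and $Q\in\mathbb{S}^n$, a \emph{solution} of $\SDLCP(\mathcal{L},Q)$ is a matrix $X\in\mathbb{S}^n$ with
\[
X\succeq0,\qquad W:=\mathcal{L}(X)+Q\succeq0,\qquad \operatorname{tr}(XW)=0.
\]
The instance is \emph{feasible} if the first two conditions can be met, and \emph{solvable} if all three can.
\end{definition}

Given the first two conditions, the third is equivalent to $WX=0$. The map $\mathcal L$ has the \emph{$Q$-property} if all instances are solvable, and the \emph{$Q_0$-property} if all feasible instances are solvable.

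\subsection{The class $\ER$}
All algorithmic statements refer to rational data in the Turing model. The class $\ER$ consists of the decision problems that reduce, by polynomial-time many-one reductions, to the truth of existential sentences over the ordered field $\R$. It contains NP; see \cite{SCM} for a survey. By a \emph{basic open set} we mean a set
\[
\cU=\{x\in\R^d:\ p_j(x)>0\ \text{for all } j\},
\]
given by finitely many integer polynomials $p_j$. These are written as sums of monomials, with powers written as repeated products. We use two known hardness results.
\begin{enumerate}
\item Deciding whether a basic open set is nonempty is $\ER$-complete (\cite{SS}; see \cite[Proposition 3.5]{Mat}).
\item Given positive integers $a_1,\dots,a_m,b$, deciding whether $\sum_i\sigma_ia_i=b$ for some $\sigma\in\{0,1\}^m$ is NP-complete \cite{Karp}. This is the \emph{subset sum} problem.
\end{enumerate}

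\subsection{The multiplicative map}
Write $\SOL(A,Q)$ for the solution set of $\SDLCP(M_A,Q)$. It is nonempty exactly when there are square matrices $U_1,U_2$ with
\begin{equation}\label{eq:member}
AU_1U_1^TA^T+Q=U_2U_2^T,\qquad U_1^TU_2=0 .
\end{equation}
So solvability belongs to $\ER$. For nonsingular $P$, the \emph{congruence}
\[
(A,Q,X)\longmapsto(P^TAP,\ P^TQP,\ P^{-1}XP^{-T})
\]
replaces $W$ by $P^TWP$. It preserves feasibility, and it maps solution sets homeomorphically onto solution sets.

\begin{definition}
For a fixed rational square matrix $A$, let $A^{(k)}=A\oplus\cdots\oplus A$, with $k$ summands. The problem $\textsc{Solv}(A)$ is to decide, given $k$ and a rational symmetric matrix $Q$ of the same order as $A^{(k)}$, whether $\SOL(A^{(k)},Q)\neq\emptyset$. The matrix $Q$ need not be block diagonal.
\end{definition}

\begin{definition}
Let $G\in\mathbb{S}^n$ be nonsingular, with $\pi(G)$ positive eigenvalues. A subspace is \emph{$G$-positive} if $G$ is positive definite on it. For $T\in\R^{n\times n}$, let $\cI(G,T)$ be the set of $T$-invariant, $G$-positive subspaces of dimension $\pi(G)$, with the topology of the Grassmannian.
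\end{definition}

\begin{proposition}\label{prop:inv}
The map $X\mapsto\cR(X)$ is a homeomorphism from $\SOL(GT,-G)$ onto $\{V\in\cI(G,T):TV=V\}$.
\end{proposition}
\begin{proof}
Let $X$ be a solution, and put $V=\cR(X)$ and $Y=TXT^T$. Then $W=GYG-G$. Since $W$ annihilates $V$, we have $YGv=v$ for $v\in V$. Hence $V\subseteq\cR(Y)\subseteq TV$, and so $TV=V$. Let the columns of $F$ be a basis of $V$, and write $X=FX_0F^T$ with $X_0\succ0$. The columns of $TF$ are also a basis of $V$, and $YG(TF)=TF$ gives
\begin{equation}\label{eq:X}
X=F\,(F^TT^TGTF)^{-1}F^T .
\end{equation}
As $X_0\succ0$, the subspace $V=TV$ is $G$-positive. Also $G\preceq GYG$, and the right side has rank $\dim V$. So $\pi(G)\le\dim V$, and $V\in\cI(G,T)$.

Conversely, let $V\in\cI(G,T)$ satisfy $TV=V$, and define $X\succeq 0$ by \eqref{eq:X}. Then $YG$ is the projector onto $V$ along its $G$-orthogonal complement, on which $G$ is negative definite. Thus $W=G(YG-I)$ is positive semidefinite and annihilates $V$, so $X$ is a solution. Formula \eqref{eq:X} is continuous in $V$, and $X\mapsto\cR(X)$ is continuous because the rank is constant.
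\end{proof}

Our main results are the following.
\begin{itemize}
\item \textbf{Theorem \ref{thm:hard}.} If $A\ne A^T$ and $A+A^T$ is indefinite, then $\textsc{Solv}(A)$ is $\ER$-complete. Moreover, for every basic open set $\cU$, some $\SOL(A^{(k)},Q)$ is homeomorphic to the product of $\cU$ with a Euclidean space.
\item \textbf{Theorem \ref{thm:one}.} If $A\neq A^T$, then solvability is NP-hard for the matrices $I_k\oplus(-I_k)\oplus A$, in which $A$ occurs only once.
\item \textbf{Theorem \ref{thm:easy}.} Solvability can be decided in polynomial time for symmetric matrices, for matrices with semidefinite symmetric part, and for matrices of bounded rank. In particular, $\textsc{Solv}(A)$ is in P whenever Theorem \ref{thm:hard} does not apply.
\end{itemize}
Feasibility can be decided in polynomial time for all $A$ (Proposition \ref{prop:reduce}), so the hardness is due to complementarity alone.

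We now describe earlier work. The study of the $P$- and $Q$-properties in the SDLCP goes back to Gowda and Song \cite{GS}. For $M_A$, all instances are uniquely solvable exactly when $A+A^T$ is definite \cite{BMMP}. The $Q$-property of $M_A$ is characterized in \cite{BP} for normal $A$ and in \cite{Bal} in general, and the $Q_0$-property in \cite{Siv} for rank one. These results concern all right-hand sides at once. We know of no earlier result on the complexity of single instances for $M_A$. For arbitrary linear maps, NP-hardness follows from that of the standard linear complementarity problem \cite{Chung}, but the diagonal embedding used for this does not give multiplicative maps. Some other semidefinite problems, involving rank constraints, are shown to be $\ER$-complete in \cite{TVX}. Our statement on solution sets is a universality theorem in the spirit of Mn\"ev \cite{Mnev}.

Three ingredients are borrowed. The device of replacing products by reciprocals, in Theorem \ref{thm:normal}, comes from \cite{AAM}. Section \ref{sec:one} uses the classical fact that the commutator of a Loewner matrix with the diagonal matrix of its nodes has rank at most two. Theorem \ref{thm:spectral} is a variant of classical results on inertia and on invariant subspaces in indefinite inner product spaces \cite{CS,GLR,RT}; we prove the form that we need.

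We end this section with a standard fact about star-shaped sets.

\begin{proposition}\label{prop:star}
Let $\Omega\subseteq\R^a$ and $\cO\subseteq\Omega\times\R^b$ be open. Suppose that $\cO$ contains $\Omega\times\{0\}$, and that $(t,v)\in\cO$ implies $(t,sv)\in\cO$ for $0\le s\le1$. Then there is a homeomorphism $\cO\to\Omega\times\R^b$ of the form $(t,v)\mapsto(t,\mu(t,v)v)$, with $\mu>0$.
\end{proposition}
\begin{proof}
Let $\rho$ be the minimum of $1$ and the distance to $\R^{a+b}\setminus\cO$, and put $\mu(t,v)=\int_0^1\rho(t,sv)^{-1}ds$. This is continuous on $\cO$. Fix $t\in\Omega$ and a unit vector $\theta$. The numbers $r\ge0$ with $(t,r\theta)\in\cO$ form an interval $[0,r_0)$, where $r_0\le\infty$. On it, $r\mu(t,r\theta)=\int_0^r\rho(t,s\theta)^{-1}ds$ increases strictly from $0$ to $\infty$, since $\rho(t,s\theta)\le\min(1,r_0-s)$. So the map is a continuous bijection, and it is a homeomorphism by invariance of domain.
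\end{proof}

\section{Solvability is $\ER$-complete, when the repeated block is nonsymmetric and indefinite}
The proof has four steps. We first rewrite a basic open set using inequalities of a very simple kind. Each such inequality is then expressed as the positivity of a subspace. Next, Jordan blocks are used to force these subspaces to depend on the same variables. Finally, the resulting instance is transferred to the prescribed matrix.

\begin{definition}
A \emph{box} is a product $\cB=\prod_{i=1}^m(\alpha_i,\beta_i)$ with rational $\alpha_i<\beta_i$. An \emph{elementary inequality} on $\cB$ is one of the form
\[
c+\sum_{i=1}^m c_i\,t_i^{\sigma_i}>0,\qquad \sigma_i\in\{1,-1\},
\]
where the coefficients are rational, some $c_i$ is nonzero, and $\alpha_i>0$ whenever $\sigma_i=-1$. The exponents may vary from one inequality to another.
\end{definition}

\begin{theorem}\label{thm:normal}
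Given a basic open set $\cU$, one can compute in polynomial time a box and a system of elementary inequalities whose solution set in the box is homeomorphic to $\cU\times\R^N$, for some $N$.
\end{theorem}
\begin{proof}
The set
\[
\{(x_0,x)\in(-1,1)^{d+1}:\ x_0>0,\ \ x_0^{\deg p_j}p_j(x/x_0)>0\ \text{for all }j\}
\]
is homeomorphic to $\cU\times(0,1)$, through $(x_0,x)\mapsto(x/x_0,\|(x_0,x)\|_\infty)$. After a change of notation, we may therefore assume that
\[
\cU=\{x\in(-1,1)^d:p_j(x)>0\text{ for all }j\}.
\]
Build each monomial by successive multiplications, using
\[
ab=\Big(\frac{a+b}2\Big)^2-\Big(\frac{a-b}2\Big)^2,\qquad
s^2=4-4\Big(\frac1{2-s}+\frac1{2+s}\Big)^{-1}.
\]
All factors lie in $[-1,1]$, and for $|s|\le1$ the three quantities being inverted lie in $[1,3]$. We obtain a program of polynomial length,
\[
y_i=1/\ell_i(x,y_1,\dots,y_{i-1})\quad(1\le i\le h),\qquad p_j(x)=f_j(x,y).
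\]
Here the $\ell_i$ and $f_j$ are affine, and each $\ell_i$ evaluates to a number in $[1,3]$ for all $x\in(-1,1)^d$.

We next allow errors in the program. Let the integer $\Lambda\ge1$ bound the sum of the absolute values of the coefficients in each $\ell_i$ and each $f_j$. Put $K=(8\Lambda)^h$. For $\|\delta\|_\infty\le1/K$, define $y(x,\delta)$ recursively by $y_i=1/(\ell_i+\delta_i)$. We claim that $y_i(x,\delta)$ lies in $(1/4,2)$ and is $(8\Lambda)^i$-Lipschitz in $\delta$ for the maximum norm. By induction, its denominator has Lipschitz constant at most
\[
\Lambda(8\Lambda)^{i-1}+1\le(8\Lambda)^i/4 .
\]
So the denominator stays in $[3/4,13/4]$, where the reciprocal is $4$-Lipschitz. This proves the claim.

Take the box $(x,y,\epsilon)\in(-1,1)^d\times(1/4,2)^h\times(0,1/K)$ and the inequalities
\[
\epsilon\pm\big(y_i^{-1}-\ell_i(x,y)\big)>0,\qquad f_j(x,y)-\Lambda K\epsilon>0 .
\]
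They are elementary, since $\ell_i$ does not involve $y_i$. Put $\xi_i=(y_i^{-1}-\ell_i)/\epsilon$, so that $y=y(x,\epsilon\xi)$. By the claim, this change of coordinates maps the solution set homeomorphically onto the set of $(x,\xi,\epsilon)\in(-1,1)^{d+h}\times(0,1/K)$ with
\[
\phi_j(x,\xi,\epsilon):=f_j\big(x,y(x,\epsilon\xi)\big)-\Lambda K\epsilon>0\quad\text{for all }j .
\]
Each $\phi_j$ is continuous, is nonincreasing in $\epsilon\in[0,1/K)$, and equals $p_j(x)$ at $\epsilon=0$. So Proposition \ref{prop:star} applies, with $\Omega=\cU\times(-1,1)^h$, to the set given by $|\epsilon|<1/K$ and $\phi_j(x,\xi,|\epsilon|)>0$ for all $j$. It shows that the part with $\epsilon>0$ is homeomorphic to $\Omega\times(0,\infty)$.
\end{proof}

For $t\in\R^m$, put
\[
V_t=\{(w,z)\in\R^m\times\R^m:\ z_i=t_iw_i\text{ for all }i\}.
\]
Call a quadratic form on $\R^m\times\R^m$ \emph{split} if it has $m$ positive and $m$ negative eigenvalues. For instance,
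\begin{equation}\label{eq:box}
g_{\cB}(w,z)=\sum_{i=1}^m(z_i-\alpha_iw_i)(\beta_iw_i-z_i)
\end{equation}
is split, and $V_t$ is $g_\cB$-positive exactly when $t\in\cB$.

\begin{theorem}\label{thm:gadget}
Given an elementary inequality on $\cB$, one can compute in polynomial time a rational split form $g$ such that, for $t\in\cB$, the inequality holds if and only if $V_t$ is $g$-positive.
\end{theorem}
\begin{proof}
For an index with $c_i=0$, we use the $i$th term of \eqref{eq:box} as a direct summand of $g$. So assume that all $c_i\ne0$, and put $s_i=c_it_i^{\sigma_i}$. Replace the coordinates $(w_i,z_i)$ by $(w_i,c_iz_i)$ if $\sigma_i=1$, and by $(z_i,c_iw_i)$ if $\sigma_i=-1$. This turns $V_t$ into $V_s$, and the inequality reads $c+\sum_is_i>0$. Choose a rational $\kappa$ that exceeds every $|s_i|$ on $\cB$.

In the new coordinates, write $w=a\one+u$ with $u\perp\one$, and define
\[
g(w,z)=(a\one-u)^Tz+ca^2+\kappa\|u\|^2 .
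\]
The map $w\mapsto a\one-u$ is invertible, so $g$ is nonsingular. Since $g$ vanishes on the $m$-dimensional subspace $w=0$, it is split. On $V_s$ we have $z=D(a\one+u)$, with $D=\diag(s)$. The cross terms cancel, and
\[
g=a^2\Big(c+\sum_is_i\Big)+u^T(\kappa I-D)u .
\]
As $\kappa I-D\succ0$, the assertion follows.
\end{proof}

\begin{theorem}\label{thm:glue}
Let $g_1=g_\cB,g_2,\dots,g_q$ be split forms, and let $\Omega$ be the set of $t$ such that $V_t$ is $g_j$-positive for every $j$. On $\R^{2mq}$, with coordinates $w_{ij},z_{ij}$ for $i\le m$ and $j\le q$, define
\[
G=\sum_{j=1}^qg_j(w_{\bullet j},z_{\bullet j}),\qquad
T:\ (w_{ij},z_{ij})\longmapsto(i\,w_{ij}+w_{i,j+1},\ i\,z_{ij}+z_{i,j+1}),
\]
where $w_{i,q+1}=z_{i,q+1}=0$. Then $G$ and $T$ are nonsingular, and $\cI(G,T)$ is homeomorphic to $\Omega\times\R^{m(q-1)}$.
\end{theorem}
\begin{proof}
The form $G$ is nonsingular with $\pi(G)=mq$, and the eigenvalues of $T$ are $1,\dots,m$. The generalized eigenspace $E_i$ has coordinates $(w_{i\bullet},z_{i\bullet})\in\R^q\times\R^q$. On it, $T-iI=J\oplus J$, where $J$ is the upper triangular nilpotent Jordan block of order $q$.

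\medskip\noindent\textbf{Step 1: The possible subspaces.}
Let $V\in\cI(G,T)$. Then $V=\bigoplus_i(V\cap E_i)$. The vectors of $V\cap E_i$ with $w_{i\bullet}=0$ form an invariant subspace. If it were nonzero, it would contain the eigenvector whose only nonzero coordinate is $z_{i1}=1$. This is impossible, because $G$ takes the value $-1$ there, by \eqref{eq:box}. So $V\cap E_i$ projects injectively to the coordinates $w_{i\bullet}$. Since $\dim V=mq$, each of these projections is bijective.

Thus $V\cap E_i$ is the graph of a matrix that commutes with $J$, and such a matrix is a polynomial in $J$. So $V$ has the form
\[
V(t,d):\qquad z_{i\bullet}=\Big(t_iI+\sum_{l=1}^{q-1}d_{il}J^l\Big)w_{i\bullet}\qquad(1\le i\le m).
\]
Conversely, every $V(t,d)$ is invariant and has dimension $mq$. Hence $\cI(G,T)$ is homeomorphic to the open set
\[
\cO=\{(t,d):V(t,d)\text{ is }G\text{-positive}\}.
\]
As $V(t,0)$ is the direct sum of $q$ copies of $V_t$, we have $(t,0)\in\cO$ exactly when $t\in\Omega$.

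\medskip\noindent\textbf{Step 2: The parameters $d$ can be shrunk to zero.}
Let $(t,d)\in\cO$ and $0\le s\le1$. We claim that $(t,(s^ld_{il}))\in\cO$.

Write each $g_j$ as a sum of $m$ squares minus a sum of $m$ squares, and group the coordinates by $j$. On $V(t,d)$ we then have
\[
G=\|Pw\|^2-\|Rw\|^2,
\]
where $P$ and $R$ are block upper triangular of order $mq$, with blocks of order $m$. This form is positive definite if and only if $P$ is nonsingular and $H:=RP^{-1}$ satisfies $\|H\|<1$.

For a block upper triangular matrix $Z$, let $Z(s)$ be obtained by multiplying each block in position $(j,j+l)$ by $s^l$. The map $Z\mapsto Z(s)$ preserves products and the identity, also for $s=0$. Replacing $d_{il}$ by $s^ld_{il}$ replaces $P,R$ by $P(s),R(s)$. So $P(s)$ is nonsingular, and $H$ is replaced by $H(s)$. For complex $s$ with $|s|=1$, the matrix $H(s)$ is unitarily similar to $H$, through $\diag(sI,s^2I,\dots,s^qI)$. Since $H(s)$ is a polynomial in $s$, the maximum principle gives
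\[
\|H(s)\|\le\|H\|<1\qquad(|s|\le1).
\]
This proves the claim. Taking $s=0$ shows that $\cO\subseteq\Omega\times\R^{m(q-1)}$.

Finally, make the homeomorphic substitution $v_{il}=\operatorname{sgn}(d_{il})|d_{il}|^{1/l}$. The shrinking becomes $v\mapsto sv$, and Proposition \ref{prop:star} applies.
\end{proof}

The matrix $GT$ obtained so far depends on $\cU$. The next result moves all of this dependence into the right-hand side.

\begin{theorem}\label{thm:transfer}
Let $G\in\mathbb{S}^n$ and $T$ be nonsingular, and suppose that $GT=F^T\hat AF$, where $\hat A$ is square and all the matrices are rational. Then one can compute in polynomial time a rational symmetric $\hat Q$ such that $\SDLCP(M_{\hat A},\hat Q)$ is feasible and $\SOL(\hat A,\hat Q)$ is homeomorphic to $\cI(G,T)$.
\end{theorem}
\begin{proof}
Since $F^T\hat AF$ is nonsingular, $F$ has full column rank, and $\cR(F)$ and $\cN(F^T\hat A)$ are complementary. After a congruence, we may assume that
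\[
\hat A=\begin{pmatrix}GT&0\\A_{21}&A_{22}\end{pmatrix}.
\]
Define $L$ by $L^TGT=A_{21}$. Choose an integer $\kappa$ of polynomial length with
\[
\kappa>2\|T^{-1}\|\,\|A_{22}\|(1+\|L\|),\qquad \kappa>\|G\|(1+\|L\|)^2 .
\]
Put $E=-A_{22}/\kappa$ and
\[
\hat G=\begin{pmatrix}G&GL\\L^TG&L^TGL-\kappa I\end{pmatrix},\qquad
\hat T=\begin{pmatrix}T&-LE\\0&E\end{pmatrix},\qquad \hat Q=-\hat G .
\]
Then $\hat G\hat T=\hat A$. The quadratic form of $\hat G$ at $(x,y)$ is
\[
(x+Ly)^TG(x+Ly)-\kappa\|y\|^2 .
\]
So $\hat G$ is nonsingular and $\pi(\hat G)=\pi(G)$. For $X=sI\oplus0$, the form of $M_{\hat A}(X)+\hat Q$ is
\[
(x+Ly)^T(sGTT^TG-G)(x+Ly)+\kappa\|y\|^2 .
\]
It is positive definite for large $s$, which proves feasibility.

By the first bound on $\kappa$, the map $Z\mapsto T^{-1}(Z+L)E$ is a contraction of the ball $\|Z\|\le1$ into itself. Let $Z$ be its fixed point. The subspace $\Gamma=\{(Zy,y)\}$ is $\hat T$-invariant, and $\hat T$ acts on it as $E$. By the second bound, $\hat G$ is negative definite on $\Gamma$.

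Since $\|T^{-1}\|\|E\|<1$, the spectra of $T$ and $E$ are disjoint. So every $\hat T$-invariant subspace is the sum of its intersections with $\{y=0\}$ and with $\Gamma$. If it is $\hat G$-positive, it lies in $\{y=0\}$. Therefore
\[
\cI(\hat G,\hat T)=\{V\times\{0\}:V\in\cI(G,T)\}.
\]
As $T$ is nonsingular, $\hat T$ maps each of these subspaces onto itself. Now apply Proposition \ref{prop:inv}.
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{thm:hard}
Fix a rational matrix $A$ such that $A\neq A^T$ and $A+A^T$ is indefinite. Given a basic open set $\cU$, one can compute in polynomial time an integer $k$ and a rational $Q$ such that $\SDLCP(M_{A^{(k)}},Q)$ is feasible and
\[
\SOL(A^{(k)},Q)\ \text{ is homeomorphic to }\ \cU\times\R^N
\]
for some $N$. In particular, $\textsc{Solv}(A)$ is $\ER$-complete, even on feasible instances.
\end{theorem}
\begin{proof}
Let $\mathcal K$ be the set of $2\times2$ matrices $F^TA^{(c)}F$, with $c\ge1$ and $F$ rational. It is closed under addition and under multiplication by rational squares. Since $a/b=ab\cdot b^{-2}$, it is closed under multiplication by positive rationals.

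There are rational vectors $v_\pm$ with $\pm v_\pm^TAv_\pm>0$. Taking $F=v_\pm w^T$ shows that $\pm ww^T\in\mathcal K$ for every rational $w$. So $\mathcal K$ contains all rational symmetric matrices. It also contains a nonsymmetric principal submatrix of $A$ of order two, as well as the same submatrix with its indices exchanged. These two have opposite, nonzero skew parts. Hence $\mathcal K$ contains every rational $2\times2$ matrix.

Fix $c$ and $F_0$, depending only on $A$, with $F_0^TA^{(c)}F_0=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$. Taking $n$ diagonal copies of $F_0$ and permuting columns, we get $F_1$ with
\[
F_1^TA^{(cn)}F_1=\begin{pmatrix}0&I_n\\0&0\end{pmatrix}.
\]
Theorems \ref{thm:normal}, \ref{thm:gadget} and \ref{thm:glue} provide, in polynomial time, nonsingular rational $G,T$ with $\cI(G,T)$ homeomorphic to $\cU\times\R^N$. Let $n$ be their order, and put $F=F_1\binom{I}{GT}$. Then $F^TA^{(cn)}F=GT$, and Theorem \ref{thm:transfer} provides $Q$. The instance is solvable exactly when $\cU\neq\emptyset$. This proves $\ER$-hardness, and membership follows from \eqref{eq:member}.
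\end{proof}

\begin{example}
Let $A=xy^T$, with $x,y$ rational and linearly independent. Then $A$ is nonsymmetric, and $v^TAv=(x^Tv)(y^Tv)$ takes both signs. So $\textsc{Solv}(A)$ is $\ER$-complete. The same holds for the permutation matrix of a $3$-cycle, where $A+A^T$ has eigenvalues $2,-1,-1$. In that case, $M_{A^{(k)}}$ only relabels the rows and columns of $X$.
\end{example}

\section{Solvability is NP-hard, when only one block is nonsymmetric}\label{sec:one}
The preceding construction uses many nonsymmetric blocks. We show here that one is enough for NP-hardness. The binary choices in the reduction are modelled on the following instance.

\begin{example}
Let $G=\left(\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right)$ and $T=\diag(1,2)$. Then $\pi(G)=1$, and both coordinate axes are $G$-positive. By Proposition \ref{prop:inv}, $\SOL(GT,-G)$ consists of the two matrices $\diag(1,0)$ and $\diag(0,\frac14)$.
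\end{example}

\begin{theorem}\label{thm:one}
Fix a rational matrix $A\ne A^T$. It is NP-hard to decide, given $k$ and $Q$, whether $\SOL\big(I_k\oplus(-I_k)\oplus A,\,Q\big)$ is nonempty, even on feasible instances.
\end{theorem}
\begin{proof}
Let $a_1,\dots,a_m,b$ be an instance of subset sum, and put $M=m+b+\sum_ia_i$. Let $\eta>0$ be small and rational, and put $\epsilon=\eta^4$. The constants implied by $O(\cdot)$ below are bounded by a fixed power of $M$. So we may take $\eta=M^{-c}$ for a large absolute constant $c$, and all data have polynomial length.

\medskip\noindent\textbf{Step 1: The pair $(G,T)$.}
For $\alpha=(i,\sigma)\in\{1,\dots,m\}\times\{0,1\}$, set $\delta_\alpha=\epsilon\sigma a_i$ and $\lambda_\alpha=i+\delta_\alpha$. The $\lambda_\alpha$ are distinct and positive. Put $\nu=(1,2,\dots,m)^T$ and $h=m+\eta^6/2$. Denote the standard basis of $\R^{2m+2}$ by $e_\alpha,f_1,f_2$. Define the symmetric matrix $G$ by the following entries, where $\gamma\neq\alpha=(i,\sigma)$:
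\begin{gather*}
G(e_\alpha,e_\gamma)=2\,\frac{\delta_\alpha-\delta_\gamma}{\lambda_\alpha-\lambda_\gamma},\qquad
G(e_\alpha,e_\alpha)=1-4\delta_\alpha\sum_{j\ne i}\frac1{i-j},\\
G(e_\alpha,f_1)=1,\qquad G(e_\alpha,f_2)=\lambda_\alpha-2h\delta_\alpha,\\
G(f_1,f_1)=h,\qquad G(f_1,f_2)=\one^T\nu-\epsilon b,\qquad G(f_2,f_2)=\nu^T\nu+\eta^2/2 .
\end{gather*}
Define the nonsingular matrix $T$ by
\[
Te_\alpha=(1+\lambda_\alpha^{-1})e_\alpha,\qquad Tf_1=f_1,\qquad Tf_2=f_1+f_2 .
\]
The entries of $GT-T^TG$ at $(e_\alpha,e_\gamma)$, $(e_\alpha,f_1)$, $(e_\alpha,f_2)$ and $(f_1,f_2)$ are, respectively,
\[
\frac{2(\delta_\alpha-\delta_\gamma)}{\lambda_\alpha\lambda_\gamma},\qquad-\frac1{\lambda_\alpha},\qquad\frac{2h\delta_\alpha}{\lambda_\alpha},\qquad h .
\]
Therefore
\begin{equation}\label{eq:skew}
GT-(GT)^T=xy^T-yx^T,
\end{equation}
where $x=f_1+\sum_\alpha2\delta_\alpha\lambda_\alpha^{-1}e_\alpha$ and $y=hf_2+\sum_\alpha\lambda_\alpha^{-1}e_\alpha$.

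\medskip\noindent\textbf{Step 2: Positivity encodes the subset sum.}
For $\sigma\in\{0,1\}^m$, let $V^\sigma$ be the span of $f_1,f_2$ and the vectors $e_{(i,\sigma_i)}$. Write $\delta_i=\epsilon\sigma_ia_i$. The principal submatrix of $G$ on the $e_{(i,\sigma_i)}$ is $C=I+E+O(\epsilon^2)$, where
\[
E_{ij}=2\,\frac{\delta_i-\delta_j}{i-j}\quad(i\neq j),\qquad E_{ii}=-4\delta_i\sum_{j\ne i}\frac1{i-j}.
\]
Summing over ordered pairs, we find
\[
\one^TE\one=0,\qquad
\one^TE\nu=\sum_{i\ne j}\frac{2\delta_i(i+j)-4i\delta_i}{i-j}=-2(m-1)\one^T\delta .
\]
The columns that couple $C$ to $f_1$ and $f_2$ are $\one$ and $r=\nu+(1-2m)\delta+O(\epsilon^2)$. Also $C\succ0$ and $C^{-1}=I-E+O(\epsilon^2)$. Hence
\begin{gather*}
\one^TC^{-1}\one=m+O(\epsilon^2),\qquad r^TC^{-1}r=\nu^T\nu+O(\epsilon),\\
\one^TC^{-1}r=\one^T\nu-\one^T\delta+O(\epsilon^2).
\end{gather*}
Put $\Delta=\sum_i\sigma_ia_i-b$. The Schur complement of $C$ in the restriction of $G$ to $V^\sigma$ is
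\[
\begin{pmatrix}\eta^6/2+O(\eta^8)&\eta^4\Delta+O(\eta^8)\\ \eta^4\Delta+O(\eta^8)&\eta^2/2+O(\eta^4)\end{pmatrix}.
\]
Congruence by $\diag(\eta^{-3},\eta^{-1})$ turns it into $\left(\begin{smallmatrix}1/2&\Delta\\ \Delta&1/2\end{smallmatrix}\right)+O(\eta^2)$. As $\Delta$ is an integer, $V^\sigma$ is $G$-positive if and only if $\Delta=0$.

\medskip\noindent\textbf{Step 3: The set $\cI(G,T)$.}
The principal submatrix of $G$ on all the $e_\alpha$ is, up to $O(\epsilon)$, a direct sum of $m$ copies of $\left(\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right)$. So $G$ has at least $m$ negative eigenvalues, and no $G$-positive subspace contains both $e_{(i,0)}$ and $e_{(i,1)}$. If the subset sum instance has a solution, then Step 2 forces $G$ to be nonsingular with $\pi(G)=m+2$. We test this condition on $G$ in polynomial time.

If the test fails, the answer is negative. We then replace $(G,T)$ by $G=\diag(1,-1)$ and $T=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. For this pair $\cI(G,T)=\emptyset$, and \eqref{eq:skew} holds with $x=y=0$.

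Suppose that the test succeeds. An invariant subspace of $T$ is spanned by some of the $e_\alpha$, together with one of $\emptyset$, $\{f_1\}$, $\{f_1,f_2\}$. If it is $G$-positive and has dimension $m+2$, it must be some $V^\sigma$. In both cases, therefore, $\cI(G,T)\neq\emptyset$ exactly when the subset sum instance has a solution.

\medskip\noindent\textbf{Step 4: Transfer.}
Choose rational $u,v$ with $u^T(A-A^T)v=1$, and put $F_0=ux^T+vy^T$. Then $F_0^T(A-A^T)F_0=xy^T-yx^T$. By \eqref{eq:skew}, the matrix $S=GT-F_0^TAF_0$ is symmetric. Let $k$ be its order, and let $F$ have the block rows $(S+I)/2$, $(S-I)/2$ and $F_0$. Then
\[
F^T\big(I_k\oplus(-I_k)\oplus A\big)F=S+F_0^TAF_0=GT .
\]
Theorem \ref{thm:transfer} completes the reduction.
\end{proof}

\section{Solvability is in P, when the matrix is symmetric or semidefinite}
In this section $A$ is part of the input, and both $A$ and $Q$ may be singular. We deal with their null spaces first.

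\begin{proposition}\label{prop:reduce}
Let $A$ have rank $r$. Feasibility of $\SDLCP(M_A,Q)$ can be decided in polynomial time. A feasible instance can be reduced in polynomial time, without affecting solvability, to one with data
\[
\begin{pmatrix}B&C\\0&0\end{pmatrix},\qquad\begin{pmatrix}S&0\\0&0\end{pmatrix},
\]
where $B$ and $S$ have order $r$, and $C$ has at most $r$ columns. If $\cN(A)=\cN(A^T)$, then the data are just $(B,S)$, and $A$ is congruent to $B\oplus0$.
\end{proposition}
\begin{proof}
Pass to a basis whose last $n-r$ vectors span $\cN(A^T)$. The last $n-r$ rows of $A$ then vanish. As $X$ runs over the positive semidefinite matrices, $M_A(X)$ runs over all $Y\oplus0$ with $Y\succeq0$ of order $r$. Partition $Q$ conformally. By the Schur complement criterion, the instance is feasible if and only if
\[
Q_{22}\succeq0\qquad\text{and}\qquad\cR(Q_{21})\subseteq\cR(Q_{22}).
\]
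In that case, apply the congruence by $\left(\begin{smallmatrix}I&0\\-Q_{22}^\dag Q_{21}&I\end{smallmatrix}\right)$, followed by a congruence in the last $n-r$ coordinates. We obtain $Q=S\oplus0\oplus D$, with $S=Q_{11}-Q_{12}Q_{22}^\dag Q_{21}$ and $D\succ0$. The last $n-r$ rows of $A$ still vanish; call its first block row $(B,C,C')$.

Every $W$ now has $D$ as a direct summand. So the third block row and column of every solution vanish, and these coordinates may be deleted. A congruence in the second block makes all but at most $r$ columns of $C$ zero. The zero columns give a common zero summand of $A$ and $Q$, which may also be deleted. If $\cN(A)=\cN(A^T)$, then $A=B\oplus0$ after the first step, and the later congruences do not change it.
\end{proof}

If $S=0$, then $X=0$ solves the reduced instance. So we assume that $S\ne0$.

\begin{proposition}\label{prop:kernel}
Let $B$ be nonsingular. Write $S=-FG^{-1}F^T$, where $F$ has full column rank and $G$ is symmetric and nonsingular. Define $T$ by $GT=F^TB^{-1}F$. Then $\SOL(B,S)\ne\emptyset$ if and only if $\cI(G,T)\neq\emptyset$.
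\end{proposition}
\begin{proof}
With $Y=BXB^T$, the problem is to find $Y,W\succeq0$ such that
\[
Y-W=FG^{-1}F^T,\qquad WB^{-1}Y=0 .
\]
The second equation depends only on the two ranges, and it persists when they shrink. If $0\ne v\in\cR(Y)\cap\cR(W)$, subtract from both matrices the largest multiple of $vv^T$ that leaves both positive semidefinite. This lowers one of the ranks. So we may look for solutions with $\cR(Y)\cap\cR(W)=\{0\}$, and for these $\cR(Y)\oplus\cR(W)=\cR(F)$.

Such pairs have the form $Y=FU_1U_1^TF^T$ and $W=FU_2U_2^TF^T$, where $U=(U_1,U_2)$ is square and nonsingular. The two equations become
\[
U^TGU=I\oplus(-I),\qquad U_2^TGTU_1=0 .
\]
The first says that $\cR(U_1)$ is $G$-positive of dimension $\pi(G)$, that $\cR(U_2)$ is its $G$-orthogonal complement, and that the bases are normalized. The second then says that $\cR(U_1)$ is $T$-invariant. Every member of $\cI(G,T)$ arises from such a matrix $U$.
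\end{proof}

\begin{theorem}\label{thm:spectral}
Let $G$ be symmetric and nonsingular.
\begin{enumerate}
\item Suppose that $GT$ is symmetric. Then $\cI(G,T)\ne\emptyset$ if and only if $T$ is diagonalizable over $\R$.
\item Suppose that $\Sigma:=-(GT+T^TG)\succeq0$. Then $\cI(G,T)\neq\emptyset$ if and only if
\begin{itemize}
\item[(a)] every eigenvalue of $T$ on the imaginary axis is semisimple, and
\item[(b)] $\Sigma z\ne0$ for every complex eigenvector $z$ of $T$ whose eigenvalue has negative real part.
\end{itemize}
\end{enumerate}
\end{theorem}
\begin{proof}
If $V\in\cI(G,T)$, there is a basis, beginning with a basis of $V$, in which
\begin{equation}\label{eq:tri}
G=I\oplus(-I),\qquad T=\begin{pmatrix}T_1&T_{12}\\0&T_2\end{pmatrix}.
\end{equation}

1. In \eqref{eq:tri}, the symmetry of $GT$ forces $T_{12}=0$ and makes $T_1,T_2$ symmetric. Conversely, let $T$ be diagonalizable over $\R$. Its eigenspaces are $G$-orthogonal. Choose a maximal $G$-positive subspace in each of them, and take the sum.

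2. If $Tz=\lambda z$, then
\begin{equation}\label{eq:eig}
z^*\Sigma z=-2(\operatorname{Re}\lambda)\,z^*Gz .
\end{equation}
When $\operatorname{Re}\lambda=0$, this gives $\Sigma z=0$, and hence $z^*G(T-\lambda I)=0$. If $z$ also lies in the range of $T-\lambda I$, it follows that $z^*Gz=0$.

\medskip\noindent\textbf{Necessity.}
In \eqref{eq:tri} we have $T_2+T_2^T\succeq0$. Let $\operatorname{Re}\lambda=0$, and let $z=(z_1,z_2)$ lie in both the null space and the range of $T-\lambda I$. Then $z_2$ lies in both the null space and the range of $T_2-\lambda I$. The observation above, applied to the pair $(-I,T_2)$, gives $z_2=0$. Applied to $(G,T)$, it then gives $z_1=0$. This proves (a). Next, $T_2$ has no eigenvalue with negative real part. So an eigenvector as in (b) has $z_2=0$, and \eqref{eq:eig} gives $z^*\Sigma z>0$.

\medskip\noindent\textbf{Sufficiency.}
Let $E_-,E_0,E_+$ be the real spectral subspaces of $T$ for eigenvalues with negative, zero and positive real part. We use the identity
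\begin{equation}\label{eq:flow}
\frac{d}{dt}\,(e^{tT}x)^TG(e^{tT}y)=-(e^{tT}x)^T\Sigma(e^{tT}y).
\end{equation}
For $x\in E_-$, it gives $x^TGx=\int_0^\infty\|\Sigma^{1/2}e^{tT}x\|^2dt$. The vectors for which this integral vanishes form an invariant subspace of $E_-\cap\cN(\Sigma)$, which is zero by (b). So $E_-$ is $G$-positive. Integrating over $(-\infty,0]$ shows that $G$ is nonpositive on $E_+$.

By (a) and \eqref{eq:eig}, $\Sigma$ annihilates $E_0$. So the derivative in \eqref{eq:flow} vanishes for $x\in E_0$. Letting $t\to\pm\infty$, we see that $E_0$ is $G$-orthogonal to $E_-$ and to $E_+$. On $E_0$, the group $e^{tT}$ preserves $G$, and by (a) it also preserves some inner product. The self-adjoint operator that represents $G$ in this inner product therefore commutes with $T$. Its spectral subspaces give an invariant splitting $E_0=E_0'\oplus E_0''$, with $G$ positive definite on $E_0'$ and nonpositive on $E_0''$.

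Now $E_-\oplus E_0'$ is invariant and $G$-positive. Its dimension is $\pi(G)$, because $G$ is nonpositive on the complement $E_+\oplus E_0''$.
\end{proof}

We are ready to complete the dichotomy.

\begin{theorem}\label{thm:easy}
Solvability of $\SDLCP(M_A,Q)$ can be decided in polynomial time on the inputs $(A,Q)$ for which $A$ is symmetric or $A+A^T$ is semidefinite. For arbitrary $A$ of rank $r$, it can be decided in time $2^{O(r^2)}$ times a polynomial in the input length.

Consequently, $\textsc{Solv}(A)$ is in P if $A$ is symmetric or $A+A^T$ is semidefinite, and it is $\ER$-complete otherwise.
\end{theorem}
\begin{proof}
Since $M_{-A}=M_A$, we may assume for the first assertion that $A=A^T$ or $A+A^T\preceq0$. In the latter case, $Av=0$ gives $v^T(A+A^T)v=0$, hence $(A+A^T)v=0$ and $A^Tv=0$. So $\cN(A)=\cN(A^T)$ in both cases.

Propositions \ref{prop:reduce} and \ref{prop:kernel} reduce the question to whether $\cI(G,T)\neq\emptyset$, for rational $G$ and $T$ with $GT=F^TB^{-1}F$. If $A$ is symmetric, so is $GT$. If $A+A^T\preceq0$, then
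\[
GT+T^TG=F^TB^{-1}(B+B^T)B^{-T}F\preceq0 .
\]
So Theorem \ref{thm:spectral} applies. Real diagonalizability and condition (a) are read off from the minimal polynomial of $T$ and its greatest common divisor with its derivative. Condition (b) says that the restriction of $T$ to the rational subspace $\bigcap_{0\le j<n}\cN(\Sigma T^j)$ has no eigenvalue in the open left half-plane. The roots of a rational polynomial on either axis, or in that half-plane, can be counted in polynomial time by the methods of Sturm and Routh--Hurwitz \cite[Chapter 9]{BPR}.

For arbitrary $A$, apply \eqref{eq:member} to the instance of order at most $2r$ given by Proposition \ref{prop:reduce}. Summing squares, we get one quartic equation in $O(r^2)$ unknowns. Real solvability of a quartic equation in $N$ unknowns can be decided in time $2^{O(N)}$ times a polynomial in its length \cite[Chapter 13]{BPR}.

The last assertion follows from the first and from Theorem \ref{thm:hard}, since $A^{(k)}$ inherits symmetry, and semidefiniteness of the symmetric part, from $A$.
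\end{proof}

We close with three illustrations of these tests.

\begin{example}
If $A$ has rank one, then $B$ and $S$ in Proposition \ref{prop:reduce} are scalars. The only entry of $W$ that can be nonzero is $S+(B,C)X(B,C)^T$. So a feasible instance is unsolvable exactly when $S<0$ and $(B,C)=0$. For symmetric $A$ we have $B\ne0$, which recovers \cite[Theorem 4.3]{Siv}.
\end{example}

\begin{example}
The unsolvable instance in \cite[Example 4.2]{Siv} reduces to $B=\diag(1,-1)$ and $S=\left(\begin{smallmatrix}-1&2\\2&-1\end{smallmatrix}\right)$. With $F=I$, we get $T=-SB^{-1}=\left(\begin{smallmatrix}1&2\\-2&-1\end{smallmatrix}\right)$. Since $T^2=-3I$, the eigenvalues of $T$ are not real, and the test in Theorem \ref{thm:spectral} fails.
\end{example}

\begin{example}
Let $A$ be skew-symmetric, and let $A$ and $Q$ be nonsingular. Then $T=-QA^{-1}$ and $\Sigma=0$, so the spectrum of $T$ is symmetric about the origin. Conditions (a) and (b) say that all its eigenvalues are imaginary and semisimple. Thus $\SDLCP(M_A,Q)$ is solvable if and only if every trajectory of the Hamiltonian system $A\dot x=Qx$ is bounded.
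\end{example}

\end{document}
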